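# Stochastic neural networks with mirror-correlated weights: the large deviations can depend on the divisors of the number of neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faugeras and MacLaurin proved a large deviation principle (LDP) for the averaged law of the process-level empirical measure of a ring of $N=2n+1$ neurons in discrete time. Their Gaussian weights have a summable covariance which is invariant under separate shifts of the presynaptic and postsynaptic indices. We show that this invariance cannot be weakened to invariance under the rotations of the ring. Add to any of their networks an arbitrarily small independent Gaussian component in which each neuron gives equal weights to the two neurons at a given distance from it. The empirical measure still converges exponentially fast. But if the initial law is not a Dirac mass, an LDP at speed $N$ holds along a sequence of sizes if and only if each positive integer divides either finitely many of them or all but finitely many. For every such sequence, for instance the primes or the powers of 3, we give a variational expression of the good rate function. A continuum of rate functions occurs, and any two differ in every neighbourhood of the limit law. When the unperturbed weights are independent, the same criterion governs the empirical measure of the trajectories of single neurons.

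**Résumé**

Faugeras et MacLaurin ont établi un principe de grandes déviations (PGD) pour un anneau de $N$ neurones dont les poids gaussiens sont invariants en loi par translations séparées des deux indices. L'invariance par rotation ne suffit pas. Après ajout d'une composante gaussienne à symétrie miroir arbitrairement petite, et si la loi initiale n'est pas une masse de Dirac, un PGD de vitesse $N$ a lieu le long d'une suite de tailles si et seulement si la divisibilité de $N$ par chaque entier y devient constante.

## Version française abrégée

La symétrie des poids (2) ajoute à la variance du courant reçu par un neurone la convolution (5) de l'activité du réseau avec elle-même. Sa limite se décrit en couplant la limite de la mesure empirique à une rotation de $\mathbb T^d\times\mathbb Z_m$, où $m$ doit diviser $N$. On obtient ainsi les fonctions de taux de la définition 2.3 et le PGD du théorème 3.3. Elles ont toutes le même unique zéro (théorème 4.1). Si la perturbation est non nulle et la loi initiale non dégénérée, elles sont deux à deux distinctes (théorème 5.3).

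## 1 Introduction

### 1.1 Neural networks

The mean-field theory of networks with independent Gaussian weights goes back to Sompolinsky, Crisanti and Sommers [14]. Ben Arous and Guionnet [1] introduced large deviations into the closely related dynamics of spin glasses. Moynot and Samuelides [13] proved an LDP for neural networks in discrete time, and Cabana and Touboul [4] treated independent weights whose laws depend on the positions of the neurons.

Faugeras and MacLaurin [8, 9] proved an LDP for correlated weights, and with Tanré [10] they treated continuous time. They place the neurons on a ring and assume that the covariance of the weights is summable. They also assume that the law of $(J_{ij})$ is unchanged when $i$ and $j$ are shifted *separately*. The geometry of the ring only suggests that it be unchanged when they are shifted *together*. Does the LDP survive under this weaker symmetry?

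We show that it does not, even if each weight is correlated with at most one other. It is enough to correlate the synapses that neuron $i$ receives from $i+r$ and from $i-r$. For this model we prove an LDP along every sequence of sizes whose divisors stabilise (theorem 3.3), and a law of large numbers along all sizes (theorem 4.1). If the initial law is not a Dirac mass, there is no LDP along any other sequence, and the rate function determines the eventual divisors of $N$ (theorems 5.3 and 5.5).

Bryc and Dembo [3] showed that the LDP can fail for a stationary Gaussian process with a discontinuous spectral density. That requires a non-summable covariance, whereas our obstruction is arithmetic. Its closest antecedent is due to Croot [5]: the minimal density of three-term progressions in subsets of $\mathbb Z_N$ of given density converges along the primes, and need not converge along the odd integers. A possible dependence on the subsequence is also noted in [2] for upper tails of progression counts. Our passage from the large Fourier coefficients to a limiting compact group follows the ideas of Croot and of Szegedy [15]. Here it must be combined with the shift and with the process-level entropy. The Gaussian calculation of proposition 2.1 is the one used in [8, 13]. We know of no earlier neural network model whose rate function depends on the arithmetic of its size.

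### 1.2 Mathematical framework

We keep most of the notation of [8]. The set $V_n=\{-n,\dots,n\}$ has $N=2n+1$ elements and is identified with $\mathbb Z_N$. Fix $T\ge1$, and let $\mathcal T=\mathbb R^{T+1}$ and $\mathbb T=\mathbb R/\mathbb Z$. The membrane potentials satisfy
$$U^i_t=\gamma U^i_{t-1}+\sum_{j\in V_n}J^n_{ij}f(U^j_{t-1})+\theta^i+B^i_{t-1},\qquad i\in V_n,\quad t=1,\dots,T.\tag{1}$$
Here $\gamma\in[0,1)$ and $f:\mathbb R\to(0,1)$ is an increasing Lipschitz bijection. The $U^i_0$, $\theta^i$ and $B^i_t$ are independent, with laws $\mu_I$, $\mathcal N_1(\bar\theta,\theta^2)$ and $\mathcal N_1(0,\sigma^2)$, where $\sigma>0$.

The weights are independent of these variables. For a fixed $\rho\ge0$ they are
$$J^n_{ij}=J^{n,\Lambda}_{ij}+\sqrt{\frac{\rho}{2N}}\,\big(\xi_{i,j}+\xi_{i,2i-j}\big).\tag{2}$$
The $\xi_{i,j}$ are i.i.d. standard Gaussian variables. They are independent of $J^{n,\Lambda}$, which is the Gaussian field of [8], with mean $\bar J/N$ and covariance given by the first term of
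$$\operatorname{cov}(J^n_{ij},J^n_{kl})=\frac1N\Lambda\big((k-i)\bmod V_n,(l-j)\bmod V_n\big)+\frac\rho N\,\delta_{ik}\,(\delta_{jl}+\delta_{j+l,2i}).$$
We assume that this first term is a covariance and that $\|\Lambda\|_1=\sum_{k,l\in\mathbb Z}|\Lambda(k,l)|<\infty$. The case $\Lambda=0$ is allowed. The law of $J^n$ is invariant under $(i,j)\mapsto(i+1,j+1)$, and $\sum_{k,l}|\operatorname{cov}(J^n_{ij},J^n_{kl})|\le(\|\Lambda\|_1+2\rho)/N$.

Let $S$ be the shift, $(Su)^j=u^{j+1}$. Let $\mathcal M_S(\mathcal T^{\mathbb Z})$ be the space of stationary probability measures, with the weak topology. We extend each $u\in\mathcal T^{V_n}$ periodically and put
$$\hat\mu_n(u)=\frac1N\sum_{j\in V_n}\delta_{S^ju}.$$
We write $Q^{V_n}$ for the law of the solution of (1), averaged over the weights, and $\Pi^n=Q^{V_n}\circ\hat\mu_n^{-1}$. The corresponding image law conditioned on the weights is $\Pi^n(J^n)$. All LDPs are at speed $N$.

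To a trajectory $u^j$ we attach two vectors of $\mathbb R^T$,
$$v^j=(u^j_t-\gamma u^j_{t-1}-\bar\theta)_{t=1}^T,\qquad \mathbf f^j=(f(u^j_{t-1}))_{t=1}^T .$$
Let $\mathcal E_2$ be the set of stationary $\mu$ with $\mathbb E^\mu\|v^0\|^2<\infty$. For $\tau>0$, let $P_\tau$ be the law on $\mathcal T$ under which $u_0\sim\mu_I$ and $v\sim\mathcal N_T(0,\tau^2\mathrm{Id})$ are independent. We write $I^{(2)}$ for relative entropy and set
$$I^{(3)}_\tau(\mu)=\lim_{\ell\to\infty}\frac1\ell I^{(2)}\big(\mu^{[0,\ell)},P_\tau^{\otimes\ell}\big),$$
where $\mu^{[0,\ell)}$ is the law of $(u^0,\dots,u^{\ell-1})$. The limit is also the supremum, and it is infinite outside $\mathcal E_2$.

We use two classical facts. First, the process-level empirical measure of i.i.d. variables in a Polish space is exponentially tight and satisfies an LDP, whose good rate function is the process-level entropy [7], [6, Section 6.5]. Under $P_\tau^{\otimes V_n}$ this function is $I^{(3)}_\tau$. Second, for probability measures $\mathbb P,\mathbb Q$ and an event $A$ with $\mathbb Q(A)>0$,
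$$\log\mathbb P(A)\ge-\frac{I^{(2)}(\mathbb Q,\mathbb P)+\log2}{\mathbb Q(A)}.\tag{3}$$

**Definition 1.1.** An infinite set $\mathfrak N$ of odd sizes has *type* $\mathcal D\subset\{1,2,\dots\}$ if each $m\in\mathcal D$ divides all but finitely many $N\in\mathfrak N$, and each $m\notin\mathcal D$ divides only finitely many.

By a diagonal argument, every infinite set of sizes has a subset which has a type. The types are exactly the sets of odd integers which contain 1 and are stable under taking divisors and least common multiples. Indeed, such a set is the type of $q_k\operatorname{lcm}(\mathcal D\cap[1,k])$, where $q_k$ is the $k$th odd prime. There is thus a continuum of types. The smallest, $\{1\}$, is that of the primes. The largest, $\mathcal D_{\rm odd}$, contains all the odd integers.

## 2 The good rate functions

As in [8], for a stationary $\mu$ let
$$c^\mu=\bar J\,\mathbb E^\mu[\mathbf f^0],\qquad M^{\mu,l}=\mathbb E^\mu[\mathbf f^0\,{}^\dagger\mathbf f^l],\qquad K^{\mu,k}=\theta^2\delta_k\,1_T{}^\dagger1_T+\sum_{l\in\mathbb Z}\Lambda(k,l)M^{\mu,l}.\tag{4}$$
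Here $1_T=(1,\dots,1)$, and $\dagger$ denotes transposition without conjugation. For $k\in V_n$, we define $K^{\mu,k}_{[n]}$ by restricting the sum to $l\in V_n$. It is zero for $k\notin V_n$.

The mirror correlations bring in a new quantity. For $u\in\mathcal T^{V_n}$ let
$$W^j=\frac1N\sum_{r\in V_n}\mathbf f^{j+r}\,{}^\dagger\mathbf f^{j-r},\qquad w^j=\rho\,\big(M^{\hat\mu_n(u),0}+W^j\big).\tag{5}$$
By the Cauchy–Schwarz inequality, $w^j$ belongs to the compact set $\mathcal W$ of symmetric matrices between $0$ and $2\rho T\,\mathrm{Id}$. Let $\Sigma_n(u)$ be the $NT\times NT$ matrix with blocks
$$\Sigma_n(u)_{jk}=K_{[n]}^{\hat\mu_n(u),\,(k-j)\bmod V_n}+\delta_{jk}(\sigma^2\mathrm{Id}+w^j).$$
Put $b=\sigma^2+T(\theta^2+\|\Lambda\|_1+2\rho)$, and from now on let $\tau^2=4b$. We compare the network with $P_\tau$ because this makes the logarithm of the density bounded above.

**Proposition 2.1.** *We have $\sigma^2\le\Sigma_n(u)\le b$ and $dQ^{V_n}/dP_\tau^{\otimes V_n}=e^{N\Phi_n}$, where*
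$$\Phi_n(u)=-\frac1{2N}\operatorname{tr}\log\frac{\Sigma_n(u)}{\tau^2}-\frac1{2N}\big\langle v-c,\Sigma_n(u)^{-1}(v-c)\big\rangle+\frac{\|v\|^2}{2N\tau^2}$$
*and $c$ equals $c^{\hat\mu_n(u)}$ at every site. Moreover, for a constant $C$,*
$$\Phi_n(u)\le C-\frac{\|v\|^2}{8bN}.\tag{6}$$

*Proof.* Let $G^i=\sum_jJ^n_{ij}\mathbf f^j+(\theta^i-\bar\theta)1_T$. Given $u_0$, the weights and the $\theta^i$, the density of $v$ is $(2\pi\sigma^2)^{-NT/2}\exp(-\|v-G(u)\|^2/2\sigma^2)$. For a fixed $u$, the vector $G(u)$ is Gaussian with mean $c$ and covariance $\Sigma_n(u)-\sigma^2\mathrm{Id}$. The averaged density is therefore that of $\mathcal N_{NT}(c,\Sigma_n(u))$, evaluated at $v$.

The bound $\Sigma_n\le b$ follows from $\|M^{\mu,l}\|\le T$. Finally (6) follows from $\|v-c\|^2\ge\frac12\|v\|^2-\|c\|^2$. ∎

We next define the limit of $\Phi_n$. Let $\nu$ be a stationary law of $(u^j,w^j)_{j\in\mathbb Z}\in(\mathcal T\times\mathcal W)^{\mathbb Z}$ whose $u$-marginal $\mu$ is in $\mathcal E_2$. Define operators on $\ell^2(\mathbb Z;\mathbb R^T)$ and on $L^2(\nu;\mathbb R^T)$ respectively by
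$$\Sigma^\mu(w)_{jk}=K^{\mu,k-j}+\delta_{jk}(\sigma^2\mathrm{Id}+w^j),\qquad \boldsymbol\Sigma^\nu g=(\sigma^2\mathrm{Id}+w^0)g+\sum_kK^{\mu,k}\,g\circ S^k .$$
Both are self-adjoint with spectrum in $[\sigma^2,b]$. For the first, recall that $(K^{\mu,k})$ is a covariance sequence [8]. For the second, note that $\sum_k\langle g,K^{\mu,k}g\circ S^k\rangle_\nu$ is the limit of the nonnegative numbers $\ell^{-1}\sum_{j,k=1}^\ell\langle g\circ S^j,K^{\mu,k-j}g\circ S^k\rangle_\nu$. Let $\Gamma=\Gamma_1+\Gamma_2$, where
$$\Gamma_1(\nu)=-\frac12\int\operatorname{tr}\Big[\log\frac{\Sigma^\mu(w)}{\sigma^2}\Big]_{00}d\nu,$$
$$\Gamma_2(\nu)=\frac{\mathbb E^\mu\|v^0\|^2}{2\sigma^2}-\frac12\big\langle v^0-c^\mu,(\boldsymbol\Sigma^\nu)^{-1}(v^0-c^\mu)\big\rangle_\nu .$$

The type determines which laws $\nu$ the network can produce.

**Definition 2.2.** A *joining of type $\mathcal D$* of $\mu$ consists of:

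- a group $\mathbb G=\mathbb T^d\times\mathbb Z_m$ with $d\ge0$ and $m\in\mathcal D$;
- an element $a=(\alpha,1)$ of $\mathbb G$, with $\alpha\in\mathbb T^d$ arbitrary;
- a probability measure $\pi$ on $\mathbb G\times\mathcal T^{\mathbb Z}$, invariant under $(x,u)\mapsto(x+a,Su)$, whose marginals are the Haar measure and $\mu$.

Given such a joining, put
$$F(x)=\mathbb E^\pi[\mathbf f^0\mid x],\qquad W^\pi(x)=\int_{\mathbb G}F(x+y)\,{}^\dagger F(x-y)\,dy .$$
We write $\nu^\pi$ for the law under $\pi$ of $\big(u^j,\ \rho(M^{\mu,0}+W^\pi(x+ja))\big)_{j\in\mathbb Z}$.

The function $W^\pi$ is continuous, and $\pm W^\pi\le\int F\,{}^\dagger F\le M^{\mu,0}$. So $\nu^\pi$ is a stationary law on $(\mathcal T\times\mathcal W)^{\mathbb Z}$. The *trivial joining*, with $\mathbb G=\{0\}$, is of every type.

**Definition 2.3.** Let $H_{\mathcal D}(\mu)=+\infty$ if $I^{(3)}_\sigma(\mu)=\infty$. Otherwise let
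$$H_{\mathcal D}(\mu)=I^{(3)}_\sigma(\mu)-\sup_\pi\Gamma(\nu^\pi),$$
the supremum being over the joinings of $\mu$ of type $\mathcal D$.

Clearly $H_{\mathcal D}\le H_{\mathcal D'}$ if $\mathcal D'\subset\mathcal D$. For $\rho=0$ the joining plays no role, and a Fourier transform gives the function $H$ of [8].

For $\mu\in\mathcal E_2$ set $\Phi(\nu)=\Gamma(\nu)+\mathbb E^\mu[\log\frac{dP_\sigma}{dP_\tau}(u^0)]$. The added term equals $T\log\frac\tau\sigma-\frac12(\sigma^{-2}-\tau^{-2})\mathbb E^\mu\|v^0\|^2$, and adding it to $I^{(3)}_\sigma(\mu)$ gives $I^{(3)}_\tau(\mu)$. Hence the two entropies are finite together, and in that case
$$H_{\mathcal D}(\mu)=I^{(3)}_\tau(\mu)-\sup_\pi\Phi(\nu^\pi).\tag{7}$$

Let $\hat\nu_n(u)$ be the process-level empirical measure of $(u^j,w^j)_{j\in V_n}$, with $w^j$ given by (5). In the next two lemmas $n$ tends to infinity along any subsequence.

**Lemma 2.4.** *Let $\nu$ have $u$-marginal $\mu\in\mathcal E_2$.*

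*(i) If $\hat\nu_n(u_n)\to\nu$, then $\limsup\Phi_n(u_n)\le\Phi(\nu)$.*

*(ii) If also $\|v\|^2/N\to\mathbb E^\mu\|v^0\|^2$ along $u_n$, then $\Phi_n(u_n)\to\Phi(\nu)$.*

*(iii) $\Phi$ is continuous on the set of stationary laws with $u$-marginal $\mu$.*

*Proof.* By (6) we may assume that $\|v\|^2/N$ is bounded. We have $c^{\hat\mu_n}\to c^\mu$, so we may replace $c^{\hat\mu_n}$ by $c^\mu$. By dominated convergence, $\sum_k\|K_{[n]}^{\hat\mu_n,k}-K^{\mu,k}\|\to0$.

Let $g,h:\mathbb R^T\to\mathbb R^T$ be continuous, with $g$ bounded and $h$ of at most linear growth, and apply them site by site. We claim that, for every continuous $p:[\sigma^2,b]\to\mathbb R$,
$$\begin{gathered}\frac1N\operatorname{tr}p(\Sigma_n)\to\int\operatorname{tr}[p(\Sigma^\mu(w))]_{00}\,d\nu,\\ \frac1N\langle g(v),p(\Sigma_n)h(v)\rangle\to\langle g(v^0),p(\boldsymbol\Sigma^\nu)h(v^0)\rangle_\nu .\end{gathered}\tag{8}$$
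By uniform approximation we may take $p$ to be a polynomial. In all three operators, replace the coefficients $K$ by $K^{\mu,k}1_{|k|\le R}$. The error in operator norm tends to zero when $n\to\infty$ and then $R\to\infty$. After this replacement and for large $n$, the two sides are the integrals of one function against $\hat\nu_n$ and against $\nu$. This function is continuous, depends on finitely many sites and grows at most linearly in $v$. Since the second moments are bounded, (8) follows.

Now write $v^j=y^j+z^j$, where $y^j$ is the projection of $v^j$ on the ball of radius $L$. Put
$$r_n=\frac1{2N}\langle z,(\Sigma_n^{-1}-\tau^{-2})z\rangle,\qquad r=\frac12\langle z^0,((\boldsymbol\Sigma^\nu)^{-1}-\tau^{-2})z^0\rangle_\nu .$$
After expanding the quadratic forms, $\Phi_n+r_n$ is a sum of terms covered by (8). So $\Phi_n+r_n\to\Phi(\nu)+r$. We have $r_n\ge0$ and $0\le r\le\mathbb E^\mu\|z^0\|^2/2\sigma^2$, which tends to zero as $L\to\infty$. This proves (i).

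The function $\|z^j\|^2-\|v^j\|^2$ has linear growth. In case (ii) it follows that $\|z\|^2/N\to\mathbb E^\mu\|z^0\|^2$, and we conclude with $r_n\le\|z\|^2/(2N\sigma^2)$. The proof of (iii) is that of (ii), with the $\hat\nu_n$ replaced by the given laws and the $\Sigma_n$ by their operators. ∎

We now relate $\hat\nu_n$ to joinings. For a character $\psi$ of $\mathbb Z_N$ let $\tilde{\mathbf f}(\psi)=\frac1N\sum_j\mathbf f^j\overline{\psi(j)}$. Then
$$W^j=\sum_\psi\tilde{\mathbf f}(\psi)\,{}^\dagger\tilde{\mathbf f}(\psi)\,\psi(2j),\qquad\sum_\psi\|\tilde{\mathbf f}(\psi)\|^2\le T.\tag{9}$$
As $N$ is odd, the functions $j\mapsto\psi(2j)$ are orthonormal. Given a configuration $u$, a homomorphism $\phi_n:\mathbb Z_N\to\mathbb G$ and a finite set $X$ of characters of $\mathbb G$, define
$$\hat\pi_n=\frac1N\sum_j\delta_{(\phi_n(j),S^ju)},\qquad\eta_n(X)=\max\{\|\tilde{\mathbf f}(\psi)\|:\psi\notin X\circ\phi_n\}.$$

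**Lemma 2.5.** *Suppose that $\phi_n(1)\to a$ and that $\hat\pi_n\to\pi$ along $u_n$, where $(\mathbb G,a,\pi)$ is a joining. Let $\eta=\inf_X\limsup_n\eta_n(X)$. Then every limit point of $\hat\nu_n(u_n)$ can be coupled with $\nu^\pi$ so that the $u$-components agree and the other components satisfy $\mathbb E\|w^j-w'^j\|^2\le\rho^2T\eta^2$ for all $j$. In particular $\hat\nu_n(u_n)\to\nu^\pi$ if $\eta=0$.*

*Proof.* We use the Hilbert–Schmidt norm. As in (9), $W^\pi(x)=\sum_\chi\tilde F(\chi)\,{}^\dagger\tilde F(\chi)\chi(2x)$, and the series converges absolutely.

Fix $X$. The $\phi_n(j)$ equidistribute, so the characters $\chi\circ\phi_n$, $\chi\in X$, are distinct for large $n$. Since $\hat\pi_n\to\pi$, we have $\tilde{\mathbf f}(\chi\circ\phi_n)\to\tilde F(\chi)$. The remaining terms of (9) have mean square $\sum_{\psi\notin X\circ\phi_n}\|\tilde{\mathbf f}(\psi)\|^4\le T\eta_n(X)^2$. Hence
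$$\limsup_n\Big(\frac1N\sum_j\|W^j-W^\pi(\phi_n(j))\|^2\Big)^{1/2}\le\sqrt T\limsup_n\eta_n(X)+\sum_{\chi\notin X}\|\tilde F(\chi)\|^2 .$$
As $X$ increases to the whole dual group, the right side tends to $\sqrt T\eta$.

The laws of $(\phi_n(j),S^ju_n,S^jw)$, with $j$ uniform, are tight. Their limit points give the required couplings, because $M^{\hat\mu_n,0}\to M^{\mu,0}$, $W^\pi$ is continuous and $\phi_n(j+k)=\phi_n(j)+k\phi_n(1)$. ∎

## 3 The large deviation principle along a type

In the two propositions below, $N$ tends to infinity in a set $\mathfrak N$ of type $\mathcal D$, and $O$ ranges over the open neighbourhoods of a stationary measure $\mu$.

**Proposition 3.1.** *For every $O$, $\liminf\frac1N\log\Pi^n(O)\ge-H_{\mathcal D}(\mu)$.*

*Proof.* Assume that $I^{(3)}_\tau(\mu)<\infty$, and fix a joining $(\mathbb G,a,\pi)$ of type $\mathcal D$. For large $N$ we have $m\mid N$.

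*Step 1: the homomorphisms.* If $d\ge1$, we choose $p\in\mathbb Z^d$, depending on $N$, such that $p/N\to\alpha$ and
$$\operatorname{dist}(k\cdot p,N\mathbb Z)>\log N\qquad\text{for all }k\in\mathbb Z^d,\ 0<\|k\|_\infty\le\log N.\tag{10}$$
To find it, consider a discrete cube of side $L=\lfloor\sqrt N\rfloor$ next to $N\alpha$. If $k_i\ne0$, the values of $k\cdot p$ on a line of the cube in direction $i$ are distinct modulo $N$. So at most $(2\log N+1)^{d+1}L^{d-1}$ points violate (10). For large $N$ this is less than $L^d$.

Let $\phi_n(j)=(jp/N,\ j\bmod m)$, so that $\phi_n(1)\to a$. For each fixed $\ell$ prime to $m$, the points $\phi_n(s\ell)$, $0\le s<\lfloor N/\ell\rfloor$, equidistribute in $\mathbb G$. Indeed, a nontrivial character $(k,r)$ gives a geometric sum with frequency $\vartheta=\ell(k\cdot p/N+r/m)$. If $k=0$, then $\vartheta$ is a fixed non-integer. If $k\ne0$, then (10) applied to $m\ell k$ gives $\operatorname{dist}(\vartheta,\mathbb Z)\ge\log N/(mN)$ for large $N$. In both cases the sum is $o(N)$.

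*Step 2: a change of measure.* Partition $\mathbb G$ into $m\ell^d$ cubes $E$ of side $1/\ell$, each of Haar measure $|E|=1/(m\ell^d)$. Let $\mu_E$ be the law of $(u^0,\dots,u^{\ell-1})$ under $\pi(\cdot\mid x\in E)$. Then $\sum_E|E|\mu_E=\mu^{[0,\ell)}$, and in particular $\mu_E\le m\ell^d\mu^{[0,\ell)}$.

Define a law $\mathbb Q_{n,\ell}$ as follows. The blocks $(u^{s\ell},\dots,u^{s\ell+\ell-1})$ are independent, and block $s$ has law $\mu_E$ for the cube $E$ containing $\phi_n(s\ell)$. The remaining sites, fewer than $\ell$ in number, are independent with law $P_\tau$. By step 1,
$$\lim_n\frac1NI^{(2)}(\mathbb Q_{n,\ell},P_\tau^{\otimes V_n})=\frac1\ell\sum_E|E|\,I^{(2)}(\mu_E,P_\tau^{\otimes\ell})\le I^{(3)}_\tau(\mu)+\frac{\log(m\ell^d)}\ell .\tag{11}$$

For fixed $\ell$, the law of large numbers for the finitely many kinds of blocks gives $\|v\|^2/N\to\mathbb E^\mu\|v^0\|^2$ in probability.

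Next let $g$ be a bounded Lipschitz function of $x$ and of finitely many $u^j$. For $0\le i<\ell$ we have $\phi_n(s\ell+i)=\phi_n(s\ell)+ia+o(1)$. The point $\phi_n(s\ell)$ is within $O(1/\ell)$ of every point of its cube. Discard the sites near the ends of the blocks, and use $\mathbb E^\pi g(x+ia,S^iu)=\int g\,d\pi$. The same law of large numbers then shows that, with probability tending to one,
$$\Big|\int g\,d\hat\pi_n-\int g\,d\pi\Big|\le C_g/\ell .\tag{12}$$

Finally, let $F_X$ be the part of the Fourier series of $F$ indexed by a finite set $X$. We claim that, with probability tending to one,
$$\eta_n(X)\le\|F-F_X\|_{L^2}+C_X/\ell .\tag{13}$$
By Hoeffding's inequality for the blocks and a union bound, all the Fourier coefficients of $\mathbf f^j-\mathbb E\mathbf f^j$ tend to zero uniformly, in probability. By the invariance of $\pi$, $\mathbb E\mathbf f^{s\ell+i}$ is the average of $F$ over $E+ia$, where $E\ni\phi_n(s\ell)$. By Jensen's inequality and step 1, the corresponding averages of $F-F_X$ have a root mean square over the sites of at most $\|F-F_X\|_{L^2}+o(1)$. The averages of $F_X$ differ from $F_X(\phi_n(s\ell+i))$ by $O_X(1/\ell)+o(1)$. Since $F_X\circ\phi_n$ has no Fourier coefficient outside $X\circ\phi_n$, (13) follows.

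*Step 3: conclusion.* Take a countable convergence-determining family of functions $g$, and let $\ell=\ell_n\to\infty$ slowly enough through integers prime to $m$. We obtain events $A_n$ with $\mathbb Q_{n,\ell_n}(A_n)\to1$ such that, along every sequence $u_n\in A_n$,
$$\hat\pi_n\to\pi,\qquad\eta=0,\qquad\|v\|^2/N\to\mathbb E^\mu\|v^0\|^2 .$$
Thus $\hat\mu_n(A_n)\subset O$ for large $n$. By lemmas 2.5 and 2.4(ii), $\Phi_n\to\Phi(\nu^\pi)$ uniformly on $A_n$. By (3) and (11), $P_\tau^{\otimes V_n}(A_n)\ge\exp(-NI^{(3)}_\tau(\mu)-o(N))$. Proposition 2.1 now gives the lower bound $\Phi(\nu^\pi)-I^{(3)}_\tau(\mu)$. We take the supremum over $\pi$ and use (7). ∎

**Proposition 3.2.** *We have $\inf_O\limsup\frac1N\log\Pi^n(O)\le-H_{\mathcal D}(\mu)$.*

*Proof.* Let
$$\Phi^+=\inf_O\limsup_n\ \sup\{\Phi_n(u):\hat\mu_n(u)\in O\},$$
so that $\Phi^+\le C$ by (6). By proposition 2.1 and the LDP under $P_\tau^{\otimes V_n}$, the quantity to be bounded is at most $\Phi^+-I^{(3)}_\tau(\mu)$. We may assume that both terms are finite. By (7) it remains to show that $\Phi^+\le\sup_\pi\Phi(\nu^\pi)$.

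Along a subsequence, choose $u_n$ with $\hat\mu_n(u_n)\to\mu$ and $\Phi_n(u_n)\to\Phi^+$. As $\mathcal W$ is compact, we may assume that $\hat\nu_n(u_n)\to\nu$. Lemma 2.4(i) gives $\Phi^+\le\Phi(\nu)$.

Fix $R$, and choose $R$ characters of $\mathbb Z_N$ with the largest values of $\|\tilde{\mathbf f}(\psi)\|$. By (9), all the others satisfy $\|\tilde{\mathbf f}(\psi)\|^2\le T/R$. The chosen characters are the coordinates of a homomorphism $\phi_n:\mathbb Z_N\to\mathbb T^R$. Let $L_n=\{k\in\mathbb Z^R:k\cdot\phi_n(1)=0\text{ in }\mathbb T\}$. Along a further subsequence, the indicator of $L_n$ converges pointwise to that of a subgroup $L$. Let $\mathbb G\subset\mathbb T^R$ be the annihilator of $L$.

Since $L$ is finitely generated, $L\subset L_n$ for large $n$, and $\phi_n$ then takes its values in $\mathbb G$. A nontrivial character of $\mathbb G$ is given by some $k\notin L$. For large $n$ we have $k\notin L_n$, so its average over $\phi_n(\mathbb Z_N)$ vanishes. Thus the $\phi_n(j)$ equidistribute in $\mathbb G$.

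Being a closed subgroup of a torus, $\mathbb G$ is isomorphic to $\mathbb T^d\times\mathbb G_0$ with $\mathbb G_0$ finite. By equidistribution, the induced homomorphism $\mathbb Z_N\to\mathbb G_0$ is onto for large $n$. So $\mathbb G_0$ is cyclic and is generated by the image of 1. Its order $m$ divides infinitely many $N\in\mathfrak N$, hence $m\in\mathcal D$.

Extracting once more, we get $\phi_n(1)\to a$ and $\hat\pi_n\to\pi_R$. We identify $\mathbb G_0$ with $\mathbb Z_m$ so that $a=(\alpha,1)$. As $\hat\pi_n$ is invariant under $(x,u)\mapsto(x+\phi_n(1),Su)$, the limit $\pi_R$ is a joining of $\mu$ of type $\mathcal D$.

Lemma 2.5 applies with $\eta^2\le T/R$. Therefore $\nu^{\pi_R}\to\nu$ as $R\to\infty$, and $\Phi(\nu^{\pi_R})\to\Phi(\nu)$ by lemma 2.4(iii). ∎

**Theorem 3.3.** *Let $\rho\ge0$. Along every set of sizes of type $\mathcal D$, the laws $\Pi^n$ satisfy an LDP with good rate function $H_{\mathcal D}$. Along all odd sizes, for $O$ open and $\mathcal F$ closed,*
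$$\liminf\frac1N\log\Pi^n(O)\ge-\inf_OH_{\{1\}},\qquad\limsup\frac1N\log\Pi^n(\mathcal F)\le-\inf_{\mathcal F}H_{\mathcal D_{\rm odd}}.\tag{14}$$

*Proof.* By [6, Theorem 4.1.11], the two propositions give a weak LDP and the lower semicontinuity of $H_{\mathcal D}$. By (6), $Q^{V_n}\le e^{CN}P_\tau^{\otimes V_n}$, so $(\Pi^n)$ is exponentially tight. The full LDP and the goodness of $H_{\mathcal D}$ follow [6, Lemma 1.2.18].

For (14), take a subsequence which realises the lower or upper limit and has a type $\mathcal D$. Then use $H_{\mathcal D_{\rm odd}}\le H_{\mathcal D}\le H_{\{1\}}$. ∎

Neither rate function in (14) can be improved, since each is the exact one along some subsequence. For $\rho=0$ we recover the theorem of [8], which we have not used.

## 4 The limit law

The typical behaviour of the network does not depend on the type.

**Theorem 4.1.** *Let $\rho\ge0$. There is a stationary measure $\mu_e$ which is the unique zero of every $H_{\mathcal D}$. For each neighbourhood $O$ of $\mu_e$, the probability $\Pi^n(O^c)$ tends to zero exponentially fast along all odd sizes.*

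*Proof.* We first prove a concentration estimate. Write $\sqrt NJ^n$, the $\theta^i$ and the $B^i_t$ as affine functions of a standard Gaussian vector $\zeta$. By summability of the covariance, their Euclidean Lipschitz constants are bounded in $n$. For unit vectors $x,y$, the variable $\langle x,J^ny\rangle$ has mean $O(1)$ and variance $O(1/N)$. A union bound over nets of the sphere gives $\|J^n\|_{\rm op}\le C_0$ with probability tending to one.

Say that $(\zeta,u_0)$ and $(\zeta',u_0')$ are $\delta$-close if $\|\zeta-\zeta'\|\le\delta\sqrt N$ and $u_0,u_0'$ differ at no more than $\delta^2N$ sites. Suppose also that $\|J^n\|_{\rm op}\le C_0$ for one of them. Let $e_t$ be the Euclidean norm of $U_t-U_t'$ on the sites where $u_0=u_0'$. Then $e_0=0$, and (1) gives $e_{t+1}\le C(e_t+\delta\sqrt N)$. So $e_t=O(\delta\sqrt N)$ for $t\le T$.

Let $g$ be a bounded Lipschitz function of finitely many sites, and let $Y=\frac1N\sum_ja_jg(S^jU)$ with $a_j\in[-1,1]$. By the preceding estimate, the two values of $Y$ differ by $O_g(\delta)$.

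If an event $A$ has probability at least $1/4$, the points which are not $\delta$-close to $A$ have exponentially small probability. Indeed, the $u_0$ whose section of $A$ has probability at least $1/8$ form a set of probability at least $1/8$. We apply concentration for the Hamming distance to this set, and Gaussian concentration to the sections [12].

Take for $A$ the intersection of $\{\|J^n\|_{\rm op}\le C_0\}$ with the event that $Y$ is at most, or at least, its median. As $Y$ is bounded, we find that for each $\epsilon>0$ there is $\kappa>0$ such that, for large $N$ and uniformly in $(a_j)$,
$$Q^{V_n}(|Y-\mathbb EY|>\epsilon)\le e^{-\kappa N}.\tag{15}$$

Now let $N\to\infty$ in a set of type $\mathcal D$. The good rate function $H_{\mathcal D}$ has a zero $\mu_{\mathcal D}$. Two distinct zeros would be separated by some $g$, and the lower bound of the LDP would contradict (15) with $a_j=1$. So the zero is unique, and $\hat\mu_n\to\mu_{\mathcal D}$ in probability.

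By rotation invariance, $\mathbb E\tilde{\mathbf f}(\psi)=0$ for $\psi\ne1$. By (15), $\max_{\psi\ne1}\|\tilde{\mathbf f}(\psi)\|\to0$ in probability. Let $\pi_0$ be the trivial joining of $\mu_{\mathcal D}$. Lemma 2.5 provides events $A_n$, with $Q^{V_n}(A_n)\to1$, on which $\hat\nu_n\to\nu^{\pi_0}$ uniformly. Lemma 2.4(i) and the LDP under $P_\tau^{\otimes V_n}$ give
$$0=\lim\frac1N\log Q^{V_n}(A_n)\le\Phi(\nu^{\pi_0})-I^{(3)}_\tau(\mu_{\mathcal D}).$$
Since $\pi_0$ is of every type, $H_{\mathcal D'}(\mu_{\mathcal D})=0$ for all $\mathcal D'$. The zeros therefore coincide, and the last assertion follows from (14). ∎

## 5 The divisors of the number of neurons

In this section $\rho>0$, the law $\mu_I$ is not a Dirac mass, and $m\ge3$ is odd. Only the times 0 and 1 are needed. We write $f^j=f(u^j_0)$, and $W^j$ now stands for the scalar $\frac1N\sum_rf^{j+r}f^{j-r}$.

### 5.1 The process-level empirical measure

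We give the initial condition a small modulation of period $m$. Let $\bar f$ and $s_f^2>0$ be the mean and variance of $f$ under $\mu_I$. For small $\epsilon>0$ and $x\in\mathbb Z_m$, define a probability measure $\mu_{I,x}$ by
$$\frac{d\mu_{I,x}}{d\mu_I}=1+2\epsilon\cos(2\pi x/m)\,\frac{f-\bar f}{s_f^2}.$$
The mean of $f$ under $\mu_{I,x}$ is $\bar f+2\epsilon\cos(2\pi x/m)$.

Let $\lambda_*$ be the stationary law of $(u_0^j)_{j\in\mathbb Z}$ obtained by choosing $x$ uniformly, and then the $u_0^j$ independently with laws $\mu_{I,x+j}$. Mixing over $x$ changes relative entropies by at most $\log m$. So the process-level entropy of $\lambda_*$ with respect to $\mu_I^{\mathbb Z}$ is
$$h=\frac1m\sum_xI^{(2)}(\mu_{I,x},\mu_I)=O(\epsilon^2).$$

Let $\mathcal R(\mu)$ be the pair formed by the law of $(u_0^j)_{j\in\mathbb Z}$ and the law of $v_1^0$ under $\mu$. The map $\mathcal R$ is continuous. We write $\mathcal R(\hat\mu_n)=(\hat\lambda_n,\hat\beta_n)$.

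Given $u_0$, the vector $(v_1^j)$ is Gaussian under $Q^{V_n}$, with covariance at most $b$. Its coordinates have a common mean $c_n$ and variances $s_n+\rho W^j$, where $s_n=\sigma^2+(K_{[n]}^{\hat\mu_n,0}+\rho M^{\hat\mu_n,0})_{11}$. Whenever $\hat\lambda_n\to\lambda_*$, the numbers $c_n$ and $s_n$ tend to limits $c_*$ and $s_*$ determined by $\lambda_*$. Put $W_*(x)=\bar f^2+2\epsilon^2\cos(4\pi x/m)$ and
$$\bar\beta_n=\frac1N\sum_j\mathcal N_1(c_n,s_n+\rho W^j),\qquad\beta_*=\frac1m\sum_{x\in\mathbb Z_m}\mathcal N_1(c_*,s_*+\rho W_*(x)).$$

Metrize weak convergence on $\mathbb R$ by a countable family of bounded Lipschitz test functions. Since $\bar\beta_n=\mathbb E[\hat\beta_n\mid u_0]$, Gaussian concentration gives, for each $\delta>0$, some $\kappa>0$ such that
$$\sup_{u_0}Q^{V_n}\big(\operatorname{dist}(\hat\beta_n,\bar\beta_n)>\delta\mid u_0\big)\le e^{-\kappa N}\quad\text{for large }N.\tag{16}$$

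**Lemma 5.1.** *There is no sequence of initial conditions, with $N\to\infty$ and $m\nmid N$, along which $\hat\lambda_n\to\lambda_*$ and $\bar\beta_n\to\beta_*$.*

*Proof.* Suppose there is one. The characteristic function of $\bar\beta_n$ is
$$t\mapsto e^{\mathrm itc_n-t^2s_n/2}\,\frac1N\sum_je^{-\rho t^2W^j/2}.$$
As $\rho>0$, the Laplace transform of the empirical law of the $W^j\in[0,1]$ converges to that of $W_*(x)$, with $x$ uniform. So this empirical law converges to a law with finite support and variance $2\epsilon^4$. Index the Fourier coefficients $\tilde f(p)$ of $(f^j)$ by $p\in V_n$. By (9), the convergence of the variances reads
$$\sum_{p\ne0}|\tilde f(p)|^4\to2\epsilon^4.\tag{17}$$

The Fourier coefficients of the measure $\sum_{p\ne0}|\tilde f(p)|^2\delta_{p/N}$ on $\mathbb T$ are the covariances of $f^0$ and $f^k$ under $\hat\lambda_n$. This measure therefore converges weakly to
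$$\varsigma=\epsilon^2(\delta_{1/m}+\delta_{-1/m})+\text{const}\cdot dx .$$

Let $p_n$ maximise $|\tilde f(p)|$ over $0<p\le n$, and let $I$ be a small closed arc centred at $1/m$. Since $\varsigma$ has no other atoms than $\pm1/m$, the coefficients with $p\ne0$ and $p/N\notin\pm I$ tend to zero uniformly. By Parseval's identity their contribution to (17) vanishes. Hence $2\epsilon^4\le2\varsigma(I)\liminf|\tilde f(p_n)|^2$.

Shrinking $I$, we obtain $\liminf|\tilde f(p_n)|\ge\epsilon$. It follows that $p_n/N\to1/m$, and that the terms $\pm p_n$ asymptotically exhaust (17). By (9), for some phases $\vartheta_n$,
$$W^j=\bar f^2+2\epsilon^2\cos(4\pi p_nj/N+\vartheta_n)+o(1)\quad\text{in mean square.}$$

Because $m\nmid N$, the fractions $p_n/N$ differ from their limit $1/m$. Their reduced denominators thus tend to infinity, and the argument of the cosine equidistributes on the circle. The empirical law of the $W^j$ then tends to an arcsine law, whose support is not finite. This is a contradiction. ∎

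**Proposition 5.2.** *Let $y_*=(\lambda_*,\beta_*)$.*

*(i) For every neighbourhood $O$ of $y_*$, $\ \liminf_{m\mid N}\frac1N\log\Pi^n(\mathcal R^{-1}O)\ge-h$.*

*(ii) For some open neighbourhood $O$ of $y_*$, $\ \limsup_{m\nmid N}\frac1N\log\Pi^n(\mathcal R^{-1}O)<-h$.*

*Both statements hold almost surely for $\Pi^n(J^n)$, for any joint realisation of the $J^n$.*

*Proof.* (i) When $m\mid N$, start the network from $\bigotimes_j\mu_{I,j\bmod m}$. The relative entropy with respect to the original network is $Nh$, with or without conditioning on $J^n$. In probability, $\hat\lambda_n\to\lambda_*$ by the law of large numbers.

By Hoeffding's inequality, the $\tilde f(p)$ are uniformly close to their means. These means are $\bar f$ at $0$, $\epsilon$ at $\pm N/m$, and zero elsewhere. So (9) gives $W^j-W_*(j)\to0$ in mean square, and $\bar\beta_n\to\beta_*$ in probability. By (16), $\hat\beta_n\to\beta_*$ in probability, and (3) proves (i).

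By (16), the probabilities of $\{\operatorname{dist}(\hat\beta_n,\bar\beta_n)>\delta\}$ conditioned on $J^n$ have summable expectations. They tend to zero almost surely for every rational $\delta>0$. So the same argument applies to $\Pi^n(J^n)$.

(ii) By lemma 5.1 there is $\delta>0$ with the following property. If $N$ is large, $m\nmid N$ and $\operatorname{dist}(\hat\lambda_n,\lambda_*)\le\delta$, then $\operatorname{dist}(\bar\beta_n,\beta_*)>2\delta$. Let $\kappa$ be given by (16).

By the LDP for the initial conditions, there is $\delta'\in(0,\delta]$ such that $\{\operatorname{dist}(\hat\lambda_n,\lambda_*)\le\delta'\}$ has probability at most $e^{-N(h-\kappa/2)}$ for large $N$. Take for $O$ the product of the open balls of radii $\delta'$ and $\delta$ around $\lambda_*$ and $\beta_*$. Then $\Pi^n(\mathcal R^{-1}O)\le e^{-N(h+\kappa/2)}$ for large $N$ not divisible by $m$.

Finally, by Markov's inequality and the Borel–Cantelli lemma, almost surely $\Pi^n(J^n)(\mathcal R^{-1}O)\le N^2\Pi^n(\mathcal R^{-1}O)$ for all large $N$. ∎

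We can now state the main result.

**Theorem 5.3.** *Let $\rho>0$ and suppose that $\mu_I$ is not a Dirac mass.*

*(a) The laws $\Pi^n$ satisfy an LDP along an infinite set $\mathfrak N$ of odd sizes if and only if $\mathfrak N$ has a type. In particular, the full sequence satisfies no LDP.*

*(b) If $\mathcal D\not\subset\mathcal D'$, every neighbourhood of $\mu_e$ contains a $\mu$ with $H_{\mathcal D}(\mu)<H_{\mathcal D'}(\mu)$. Thus $H_{\mathcal D'}\le H_{\mathcal D}$ if and only if $\mathcal D\subset\mathcal D'$, and the rate function determines the type.*

*(c) Almost surely, the laws $\Pi^n(J^n)$ satisfy no LDP along any set of sizes which has no type.*

*Proof.* Sufficiency in (a) is theorem 3.3. Conversely, an LDP along $\mathfrak N$, whatever its rate function, implies
$$\limsup_{N\in\mathfrak N}\frac1N\log\Pi^n(\mathcal F)\le\liminf_{N\in\mathfrak N}\frac1N\log\Pi^n(O)\quad\text{for }\mathcal F\text{ closed},\ O\text{ open},\ \mathcal F\subset O.\tag{18}$$
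If $\mathfrak N$ has no type, some odd $m\ge3$ divides infinitely many of its elements and fails to divide infinitely many. Consider the neighbourhood of proposition 5.2(ii), and a closed neighbourhood of $y_*$ inside it. Their preimages under $\mathcal R$ violate (18). This proves (a). It also proves (c), since only countably many $m$ occur.

For (b), take $m\in\mathcal D\setminus\mathcal D'$. Theorem 3.3, the contraction principle and proposition 5.2 give
$$\min\{H_{\mathcal D}(\mu):\mathcal R(\mu)=y_*\}\le h<\inf\{H_{\mathcal D'}(\mu):\mathcal R(\mu)=y_*\}.$$
A minimiser $\mu^\epsilon$ on the left satisfies $H_{\mathcal D}(\mu^\epsilon)<H_{\mathcal D'}(\mu^\epsilon)$. As $\epsilon\to0$ we have $h\to0$. Since $H_{\mathcal D}$ is good and vanishes only at $\mu_e$, it follows that $\mu^\epsilon\to\mu_e$. ∎

### 5.2 The empirical measure of single neurons

The measure $\frac1N\sum_j\delta_{U^j}$ on $\mathcal T$ keeps no record of the positions of the neurons. Its large deviations can nevertheless detect the divisors of $N$. We need a stability lemma of the kind going back to Fournier [11], and we include its short proof.

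**Lemma 5.4.** *Let $N$ be odd and $\eta=1/(20m)$. Suppose that $A\subset\mathbb Z_N$ satisfies $\big||A|/N-1/m\big|\le\eta/m$, and that at most $\eta^2|A|^2$ pairs $(i,j)\in A^2$ have $2i-j\notin A$. Then $m\mid N$.*

*Proof.* Let $D(k)=|(A+k)\setminus A|/|A|$. This function is even and subadditive, and $\sum_k(1-D(k))=|A|$. So $|\{D\le t\}|\le|A|/(1-t)$ for $0\le t<1$.

By Markov's inequality, the set $A'$ of those $i\in A$ with $|(2i-A)\setminus A|\le\eta|A|$ has at least $(1-\eta)|A|$ elements. Fix $i_0\in A'$ and let $E=2(A'-i_0)$, so that $|E|=|A'|$. The translation by $2(i-i_0)$ is the product of the reflections in $i$ and $i_0$. Hence $D\le2\eta$ on $E$.

Let $Z=\{D\le4\eta\}$, which contains $E-E$ and $E$. If $k\in Z+Z$, both $E$ and $E+k$ lie in $\{D\le10\eta\}$. They intersect, because $2(1-\eta)>1/(1-10\eta)$. So $k\in E-E\subset Z$, and $Z$ is a subgroup.

We have $(1-\eta)|A|\le|Z|\le|A|/(1-4\eta)$. The index of $Z$ therefore lies between $m(1-5\eta)$ and $m(1+3\eta)$, and so it equals $m$. ∎

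**Theorem 5.5.** *Let $\rho>0$, let $\mu_I$ not be a Dirac mass, and suppose that $\Lambda(k,l)=0$ for $(k,l)\ne(0,0)$. Each weight is then correlated with at most one other. The averaged law of $\frac1N\sum_j\delta_{U^j}$ satisfies an LDP along $\mathfrak N$ if and only if $\mathfrak N$ has a type.*

*Proof.* Sufficiency follows from theorem 3.3 by contraction. For necessity, we contradict the analogue of (18) for any odd $m\ge3$ which divides, and fails to divide, infinitely many sizes.

Given $u_0$, the $v_1^i$ are now independent Gaussian variables. Their means are bounded by $|\bar J|$ and their variances are
$$\sigma_i^2=\sigma^2+\theta^2+\frac{\Lambda(0,0)+2\rho}N\sum_j(f^j)^2-\frac\rho{2N}\sum_j(f^j-f^{2i-j})^2.\tag{19}$$
Let $y_0\ne y_1$ be the images under $f$ of two points of the support of $\mu_I$. With $\eta$ as in lemma 5.4, put
$$\sigma_*^2=\sigma^2+\theta^2+(\Lambda(0,0)+2\rho)\frac{y_1^2+(m-1)y_0^2}m,\qquad\kappa=\frac{\rho\eta^2(y_1-y_0)^2}{2m}.$$
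Note that $0<\kappa<\sigma_*^2$.

For $\delta$ small and $L>|\bar J|$, let $O$ be the open set of laws $\beta$ on $\mathcal T$ such that
$$\beta\big(|f(u_0)-y_1|<2\delta,\ v_1>L\big)>\tfrac1m-\delta,\qquad\beta\big(|f(u_0)-y_0|<2\delta\big)>1-\tfrac1m-\delta .$$
Let $\mathcal F\subset O$ be the closed set defined by
$$\beta\big(|f(u_0)-y_1|\le\delta,\ v_1\ge L+1\big)\ge\tfrac1m,\qquad\beta\big(|f(u_0)-y_0|\le\delta\big)\ge1-\tfrac1m .$$
We write $\mathbb P_n$ for the averaged law of $\frac1N\sum_j\delta_{U^j}$. Below, $C$ depends on neither $\delta$ nor $L$, and $C_\delta$ does not depend on $L$.

Suppose that $m\mid N$. With probability at least $e^{-C_\delta N}$, $f^j$ is within $\delta$ of $y_1$ at all multiples of $m$, and within $\delta$ of $y_0$ elsewhere. The reflection in a multiple $i$ of $m$ preserves this pattern, so $\sigma_i^2\ge\sigma_*^2-C\delta$ by (19). Requiring $v_1^i\in[L+1,L+2]$ at these sites gives
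$$\liminf_{m\mid N}\frac1N\log\mathbb P_n(\mathcal F)\ge-C_\delta-\frac{(L+2+|\bar J|)^2}{2m}\Big(\frac1{\sigma_*^2}+C\delta\Big).\tag{20}$$

Suppose that $m\nmid N$ and that the empirical measure is in $O$. Let $A$ and $A_0$ be the sets of sites counted by the two conditions defining $O$. For small $\delta$ they are disjoint. Then $\big||A|/N-1/m\big|<\delta$, and fewer than $2\delta N$ sites lie outside $A\cup A_0$.

By lemma 5.4, at least $\eta^2|A|^2-2\delta N|A|$ pairs $(i,j)\in A^2$ have $2i-j\in A_0$. By (19), the average of $\sigma_i^2$ over $A$ is at most $\sigma_*^2-\kappa+C\delta$. For a fixed $u_0$ and a fixed such set $A$, the probability that $v_1^i>L$ for all $i\in A$ is at most $\exp\big(-\frac12(L-|\bar J|)^2\sum_{i\in A}\sigma_i^{-2}\big)$. Jensen's inequality and a union bound over $A$ yield
$$\limsup_{m\nmid N}\frac1N\log\mathbb P_n(O)\le\log2-\frac{(L-|\bar J|)^2}{2m}\Big(\frac1{\sigma_*^2-\kappa}-C\delta\Big).\tag{21}$$

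Choose $\delta$ small and then $L$ large. The right side of (21) is then smaller than that of (20), which gives the contradiction. ∎

The assumption on $\mu_I$ is necessary when $T=1$, since a deterministic initial condition makes $W^j$ constant. We have not treated the necessity of the criterion for deterministic initial conditions and $T\ge2$. Nor do we claim an LDP for $\Pi^n(J^n)$ along the sets of sizes which have a type.

## References

[1] G. Ben Arous and A. Guionnet, *Large deviations for Langevin spin glass dynamics*, Probab. Theory Related Fields, 102 (1995), pp. 455–509.

[2] B. B. Bhattacharya, S. Ganguly, X. Shao and Y. Zhao, *Upper tails for arithmetic progressions in a random set*, arXiv:1605.02994.

[3] W. Bryc and A. Dembo, *On large deviations of empirical measures for stationary Gaussian processes*, Stochastic Process. Appl., 58 (1995), pp. 23–34.

[4] T. Cabana and J. Touboul, *Large deviations for randomly connected neural networks: I. Spatially extended systems*, arXiv:1510.06957.

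[5] E. Croot, *The minimal number of three-term arithmetic progressions modulo a prime converges to a limit*, arXiv:math/0501004.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[7] M. D. Donsker and S. R. S. Varadhan, *Asymptotic evaluation of certain Markov process expectations for large time, IV*, Comm. Pure Appl. Math., 36 (1983), pp. 183–212.

[8] O. Faugeras and J. MacLaurin, *Asymptotic description of stochastic neural networks. I – existence of a large deviation principle*, arXiv:1407.2457.

[9] O. Faugeras and J. MacLaurin, *Asymptotic description of neural networks with correlated synaptic weights*, arXiv:1311.4400.

[10] O. Faugeras, J. MacLaurin and E. Tanré, *The mean-field limit of a network of Hopfield neurons with correlated synaptic weights*, arXiv:1901.10248.

[11] J. J. F. Fournier, *Sharpness in Young's inequality for convolution*, Pacific J. Math., 72 (1977), pp. 383–397.

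[12] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[13] O. Moynot and M. Samuelides, *Large deviations and mean-field theory for asymmetric random recurrent neural networks*, Probab. Theory Related Fields, 123 (2002), pp. 41–75.

[14] H. Sompolinsky, A. Crisanti and H. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett., 61 (1988), pp. 259–262.

[15] B. Szegedy, *Limits of functions on groups*, arXiv:1502.07861.
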